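# Quasi-Polynomial Multiple Instance Learning of Halfspaces: Arbitrary Short Signatures over a Hidden Markov Background

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multiple instance learning (MIL) of halfspaces from noiseless bag labels, with no margin assumption and no assumption on the distribution of positive bags. Suppose that bags hold $k$ instances in $\mathbb R^d$, and that the distribution of *negative* bags is at most $s^k$ times a product distribution over the instances. Every $s$-state hidden Markov model has this property, whatever its transitions and emissions. We give an improper learner with error $\epsilon$ and running time $(dks/\epsilon)^{O(k^3\log d)}$. The bag label may be any unknown Boolean function of the instance labels. The fastest earlier methods we know for this setting take time exponential in $\sqrt d$, even for $k=2$.

We then learn to detect and localize an arbitrary signature of length $k$ in a series of length $T$, in time $(dsT/\epsilon)^{O(k^4\log d)}$. The background may be i.i.d. It may also be stationary with the above density bound, if the signature's offset is independent of the sequence and stays away from the ends. Finally, for $d\ge \mathrm{poly}(k)$, statistical query algorithms need complexity $d^{\Omega(\sqrt{k/\log k})}$, even over an i.i.d. background.

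## 1 Introduction

A recording used to train a keyword or gesture detector is mostly background. The event of interest, its *signature*, is short, and the label does not say where it occurs. Dennis, Pabbaraju, Simhadri and Jain [6] treat such a recording as a bag of instances and use multiple instance learning to find the signature.

The classical theory of MIL fits this application poorly. It gives efficient algorithms when all instances are i.i.d. [5], whereas the instances of a signature are strongly dependent. Dennis et al. prove a guarantee in a *non-homogeneous* model that allows such dependence. Their analysis needs independent, isotropic, sub-Gaussian negatives, and positives that stay close to a second, well separated mean.

We would like to assume nothing about the signature except that a linear instance classifier can recognize it. In particular, a signature may have just one positive instance. Its other instances, such as the onset of a word, may be negative and yet distributed differently from the background. This breaks the usual reduction to learning with random label noise. We would also like to make no assumption about the shape of the background distribution.

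We show that this is possible in quasi-polynomial time when the signature has polylogarithmic length. **Dependence has to be limited in only one of the two classes.** Our results are as follows.

- **Short bags (Theorem 3.1).** If the negative bags have bounded density with respect to a product over instances, then any Boolean rule on halfspace labels can be learned. The positive bags are arbitrary.
- **Long series (Theorem 3.2).** The guarantee extends to a signature at an unknown position in a long i.i.d. background. Under restrictions on the offset, it also extends to stationary backgrounds with the same density bound. The length of the series does not enter the exponent.
- **Signature length (Theorem 3.3).** For statistical query algorithms, the exponent must grow polynomially with the signature length.

The main obstacle is the lack of a margin. A Forster transform gives a margin to an $\Omega(1/d)$ fraction of any distribution. We need a margin at all $k$ positions simultaneously, on the bags that are still unclassified. These bags form a complicated set, on which the $k$ margin events can be disjoint. We overcome this by computing each transform on a *random fiber* of that set (Lemma A.6).

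**Related work.** Blum and Kalai [5] reduce i.i.d. MIL to noise-tolerant learning, which gives polynomial time for halfspaces [4]. Under arbitrary dependence, MIL of boxes is as hard as learning DNF [2]. Sabato and Tishby [18] allow arbitrary dependence, given an agnostic-type instance learner. Goel and Klivans [11] allow it for classes with good kernel approximations.

Our bag labels are functions of $k$ halfspaces. Alman, Patel and Servedio [1] learn such functions on $\mathbb R^n$ under any distribution in time $2^{\sqrt n(\log n)^{O(k)}}$. Lu [16] obtains $2^{O(\sqrt n)}$ for intersections of two halfspaces. These are the fastest methods we know that cover our setting, and they need no assumption on either class. With an inverse-polynomial margin, intersections of constantly many halfspaces can be learned in quasi-polynomial time [14]. For two halfspaces, polynomial time is possible if the distribution also factorizes over the relevant subspace and its complement [8].

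We use several known tools. Alternating Forster transforms with the removal of classified regions comes from [7, 9]. Our polynomials follow Newman's construction [17], as used in [3, 13, 14]. One-sided convex programs appear in reliable learning [12]. The random fiber argument is a form of dependent random choice [10]. The lower bound builds on the parity constructions of [15] and the quadratic embedding used in [19].

## 2 Problem Formulation

Let $X\subset\mathbb R^d$, $d\ge2$, be the set of rational vectors of bit length at most $b$ whose last coordinate is $1$. Running times suppress a factor $\mathrm{poly}(b,\log(1/\delta))$, where $\delta$ is the failure probability. We take $\epsilon,\delta\le 1/2$.

A *window* is a tuple $x=(x_1,\dots,x_k)\in X^k$. Its label is

$$c(x)=g\big(\operatorname{sign}\langle w_1,x_1\rangle,\dots,\operatorname{sign}\langle w_k,x_k\rangle\big),$$

where the vectors $w_j$ and the rule $g:\{\pm1\}^k\to\{\pm1\}$ are unknown. Standard MIL has $w_1=\dots=w_k$ and $g=\mathrm{OR}$. Rules that ask for several consecutive positives are also included. As $X$ is finite, we can perturb the intercepts so that no $\langle w_j,\cdot\rangle$ vanishes on $X$.

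Let $D^+$ and $D^-$ be distributions on windows with labels $+1$ and $-1$, respectively.

**Definition 2.1.** A distribution $D$ on $X^k$ is *$s$-bounded* if there are probability distributions $\nu_1,\dots,\nu_k$ on $X$ such that $D(x)\le s^k\prod_j\nu_j(x_j)$ for all $x$.

The learner knows $s$ but not the $\nu_j$, which are arbitrary. Independent instances are $1$-bounded. A hidden Markov model with emission distributions $E_1,\dots,E_s$ is $s$-bounded, because

$$D(x)\le\sum_{a_1,\dots,a_k}\prod_jE_{a_j}(x_j)=s^k\prod_j\Big(\frac1s\sum_aE_a(x_j)\Big).$$

No mixing is required. Conditioning on an event of probability $\pi$, such as having a negative label, multiplies $s$ by at most $\pi^{-1/k}$.

A *statistical query* to $D$ with tolerance $\tau$ takes a function $\phi:X^k\to[-1,1]$ and returns $\mathbb E_D\phi$ to within $\tau$.

## 3 Method

### 3.1 Short bags

We first let each bag be a single window. Let $\mu_j$ be the $j$-th marginal of $D^-$, and let $\Pi=\mu_1\otimes\dots\otimes\mu_k$. We sample from $\Pi$ by taking the $j$-th instance of each of $k$ independent negative bags, for $j=1,\dots,k$. We do not know the labels of these synthetic bags, and use them only to guide the search and measure progress.

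The algorithm maintains the set $H$ of undecided windows. A productive round removes from $H$ a set that has noticeable mass under $\Pi$ and almost no mass under one of the classes. We use the parameters

$$\epsilon_0=\Big(\frac{\epsilon}{4ks}\Big)^{k+1},\quad \lambda=\frac{\epsilon_0}{(64d)^k},\quad p=\lceil\log_2 2d\rceil,\quad L=10k(p+2),\quad \sigma=2^{-2(p+2)kJ},\tag{3.1.1}$$

where $J$ is the least even integer exceeding both $2k(L+1)$ and $\log_2(4/\lambda^{k+1})$.

A *frame* is a map $f:X\to\mathbb R^d$ with $\|f(x)\|_1\le1$ obtained from a Forster transform (Definition A.1). Given frames $f_1,\dots,f_k$, define the feature vector

$$v(x)=\bigotimes_{j=1}^k\Big(\tfrac12\big(1,f_j(x_j)\big)\Big)^{\otimes 2J}\in\mathbb R^M,\qquad M=(d+1)^{2kJ}.$$

For $y=\pm1$ and $a\in[-1,1]^M$, define the concave objective

$$\Phi_y(a)=\mathbb E_\Pi\big[\mathbf 1_H\langle a,v\rangle\big]-4\sigma^{-3}\,\mathbb E_{D^{-y}}\big[\max(0,\langle a,v\rangle)\big].\tag{3.1.2}$$

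**Algorithm 1.** Start with $H=X^k$ and an empty list. Let $C$ be the constant of Lemma A.3. Repeat the following $\lceil64\sigma^{-2}\ln(2/\delta)\rceil$ times.

1. For each $j\in[k]$, draw a fresh $z\sim\Pi$ and consider the fiber
$$H_{j,z}=\{x\in X:(z_1,\dots,z_{j-1},x,z_{j+1},\dots,z_k)\in H\}.$$
Draw $\lceil2Cd^4/\lambda\rceil$ points from $\mu_j$. Compute a frame $f_j$ from the first $Cd^4$ that lie in the fiber. Skip the round if there are too few or the computation fails.
2. For $y=\pm1$, find $a_y$ that maximizes $\Phi_y$ to within $\sigma/4$. Let $S_y=\{x:\langle a_y,v(x)\rangle\ge\sigma/4\}$.
3. Estimate $\Pi(H\cap S_y)$ and $D^{-y}(S_y)$ to within $\sigma^2$. If, for some $y$, the first estimate is at least $\sigma/6$ and the second is at most $2\sigma^2$, append one such pair $(S_y,y)$ to the list and replace $H$ by $H\setminus S_y$.

The output assigns to $x$ the label of the first listed set containing it, and $+1$ if there is none.

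**Theorem 3.1.** *Let $D^-$ be $s$-bounded, and let $D^+$ be arbitrary. Then, w.p. $\ge1-\delta$, Algorithm 1 returns a classifier with error at most $\epsilon$ under each of $D^-$ and $D^+$. Its running time and sample size are*

$$\sigma^{-O(1)}=(dks/\epsilon)^{O(k^3\log d)}.$$

*It needs samples from $D^-$, but only statistical queries of tolerance $\sigma^6$ to $D^+$.*

See Appendix A for the proof.

**Remark 1.** The time is quasi-polynomial in $d$ when $k$ is polylogarithmic and $s/\epsilon$ is at most quasi-polynomial.

**Remark 2.** Without boundedness we could take $x_1=\dots=x_k$. The problem would then contain distribution-free learning of every function of $k$ halfspaces.

### 3.2 Long time series

A bag is now a series $x=(x_1,\dots,x_T)$, with windows $W_t(x)=(x_{t+1},\dots,x_{t+k})$ for $0\le t\le T-k$. A positive bag has a signature window $W_\ell(x)$ at an offset $\ell$ that is never observed. We consider two models.

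**Model I (independent background).** There is one halfspace, and $\mu$ is any distribution on its negative side. Negative bags have distribution $\mu^{\otimes T}$, so $s=1$. In a positive bag, the offset and the signature have any joint distribution for which the signature contains a positive instance. Given these, the other instances are i.i.d. from $\mu$.

**Model II (dependent background).** The label function $c$ is as in Section 2. Every window of a negative bag has the same $s$-bounded distribution $D^-$. A positive bag is a crop $x_t=e_{t-\ell}$ of a random sequence $(e_t)_{t\in\mathbb Z}$, where:

- the signature $(e_1,\dots,e_k)$ has an arbitrary distribution $D^+$ on positive windows;
- every window of $e$ disjoint from the signature has distribution $D^-$;
- $\ell$ is independent of $e$ and has any unknown distribution on $\{k,\dots,T-2k\}$.

For example, take a stationary hidden Markov background whose windows are all negative, and overwrite $k$ consecutive instances with a positive window. The inserted window may depend on the background.

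**Theorem 3.2.** *In either model, there is an algorithm that uses only labeled bags, runs in time $(dsT/\epsilon)^{O(k^4\log d)}$, and w.p. $\ge1-\delta$ returns a set $R\subseteq X^k$ with the following properties.*

*a) W.p. $\ge1-\epsilon$, a fresh negative bag has no window in $R$.*

*b) W.p. $\ge1-\epsilon$, a fresh positive bag has a window in $R$, and every such window overlaps the signature.*

*Membership in $R$ can be decided within the same time bound.*

The proof, in Appendix B, simulates statistical queries to the signature distribution without locating any signature.

**Remark 3.** Under their stronger assumptions, Dennis et al. [6] recover every instance label in polynomial time. In our models instance labels need not be identifiable. For example, two instances may always occur together, with either one accounting for the bag label.

### 3.3 Dependence on the signature length

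**Theorem 3.3.** *There are constants $c_0,C_0>0$ such that the following holds for $k\ge C_0$ and $d\ge k^{C_0}$. Consider an algorithm for Model I with $T=k$ that accesses both classes only through statistical queries. Suppose that on every instance of the problem it attains error at most $1/4$ on each class w.p. $\ge2/3$. Then it needs at least $d^{c_0\sqrt{k/\log k}}$ queries, or tolerance at most $d^{-c_0\sqrt{k/\log k}}$.*

See Appendix C for the proof. Algorithm 1 also uses individual negative samples, so this theorem is evidence about algorithms of its kind rather than a bound on them.

## 4 Conclusions

A density bound on the negative class alone makes MIL of halfspaces quasi-polynomial for short bags, and for short signatures in the two time series models above. We leave open whether polynomial time is possible for constant $k$. We also leave open backgrounds whose instances overlap in the raw signal, since these are generally not $s$-bounded for small $s$.

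## A Proof of Theorem 3.1

### A.1 Preliminaries

We begin with frames and two elementary lemmas.

**Definition A.1.** Let $V\subseteq\mathbb R^d$ be an $r$-dimensional subspace that meets $X$, and let $A:V\to\mathbb R^r\subseteq\mathbb R^d$ be an isomorphism. The associated *frame* is $f(x)=Ax/\|Ax\|_1$ for $x\in X\cap V$, and $f(x)=0$ otherwise.

Suppose $\langle w,\cdot\rangle$ vanishes nowhere on $X$. Then $\langle w,A^{-1}\cdot\rangle$ is a nonzero functional on $\mathbb R^r$. Let $w^f$ be the Euclidean unit vector in its direction, and define

$$\mathrm{Far}(w,f)=\{x\in X:|\langle w^f,f(x)\rangle|\ge2^{-p}\}.$$

Note that $|\langle w^f,f(x)\rangle|\le1$. Whenever this inner product is nonzero, it has the sign of $\langle w,x\rangle$.

**Theorem A.2 (Proposition 7.1 of [9]; see also Theorem 8 of [1]).** *There is a randomized polynomial-time algorithm that takes a multiset $S$ of nonzero rational points in $\mathbb R^d$ and does the following w.p. $\ge9/10$. It returns a subspace $V$ of dimension $r\ge1$ with $|S\cap V|\ge r|S|/d$, and an isomorphism $A:V\to\mathbb R^r$ with*

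$$\frac1{|S\cap V|}\sum_{x\in S\cap V}\frac{(Ax)(Ax)^T}{\|Ax\|_2^2}\succeq\frac{I}{2r}.$$

**Lemma A.3.** *There is an absolute integer constant $C$ such that, from $Cd^4$ samples of any distribution $\nu$ on $X$, we can compute in polynomial time a frame $f$ with the following property. W.p. $\ge1/2$, $\nu(\mathrm{Far}(w,f))\ge1/(8d)$ for every $w$ as in Definition A.1.*

*Proof.* Apply Theorem A.2 to the sample. The function $\mathbf 1_V(x)\langle w^f,Ax\rangle^2/\|Ax\|_2^2$ takes values in $[0,1]$ and has empirical mean at least $1/(2d)$. So the set on which it is at least $1/(4d)$ has empirical mass at least $1/(4d)$.

This set is defined by two quadratic inequalities, and such sets have VC dimension $O(d^2)$. By uniform convergence, w.p. $\ge9/10$ all their empirical masses are within $1/(8d)$ of their true masses. Finally, $\|Ax\|_1\le\sqrt d\,\|Ax\|_2$, so on this set $|\langle w^f,f(x)\rangle|\ge1/(2d)\ge2^{-p}$. ∎

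**Lemma A.4.** *If $D^-$ is $s$-bounded, then for every $E\subseteq X^k$ and $\eta>0$,*

$$D^-(E)\le k\eta+(s/\eta)^k\,\Pi(E).$$

*Proof.* The set $\{x:\mu_j(x)<\eta\nu_j(x)\}$ has $\mu_j$-mass at most $\eta$. Hence, outside a set of $D^-$-mass at most $k\eta$, we have $D^-(x)\le s^k\prod_j\nu_j(x_j)\le(s/\eta)^k\Pi(x)$. ∎

**Lemma A.5.** *Let $q(u)=\prod_{l=0}^L(2^{-l}+u)^{2k}$, and let $K=2k(L+1)$ be its degree. Then $q\ge0$, the absolute values of its coefficients sum to at most $2^K$, and $q(u)\ge u^K$ for $u\ge0$. Moreover, $q(-u)\le9^{-k}q(u)$ for $u\in[2^{-L},1]$.*

*Proof.* The first three claims follow factor by factor. For the last, $|2^{-l}-u|\le2^{-l}+u$ for every $l$. For the $l$ with $2^{-l}\le u<2^{1-l}$, the ratio of these two quantities is at most $1/3$. ∎

### A.2 Main Proof

The choices in (3.1.1) give

$$2^{-J}\le\frac{\lambda^{k+1}}4,\qquad \sigma\le\min\Big(\frac{\epsilon_0}{100},\ \lambda^{k^2},\ \frac1M\Big),\qquad 2^{-LJ}=\sigma^5.\tag{A.2.1}$$

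Also $J=O(k^2\log(dks/\epsilon))$, so $1/\sigma=(dks/\epsilon)^{O(k^3\log d)}$. Since $\|v(x)\|_1\le1$, we have $|\langle a,v(x)\rangle|\le1$ for all $a\in[-1,1]^M$.

Call the frames $f_1,\dots,f_k$ *good for $H$* if

$$\Pi\Big(H\cap\prod_{j=1}^k\mathrm{Far}(w_j,f_j)\Big)\ge\lambda^{k+1}.\tag{A.2.2}$$

*Proof of Theorem 3.1.* We use two results proved below: a) while $\Pi(H)\ge\epsilon_0$, step 1 produces good frames w.p. $\ge\sigma$ (Lemma A.6), and b) a round with good frames appends a set (Theorem A.7).

*Implementation.* A supergradient of $\Phi_y$ at $a$ is

$$\mathbb E_\Pi[\mathbf 1_Hv]-4\sigma^{-3}\,\mathbb E_{D^{-y}}\big[v\,\mathbf 1\{\langle a,v\rangle>0\}\big].$$

Estimate every coordinate of both expectations to within $\sigma^6$. The resulting vector has $\ell_1$ error at most $5M\sigma^3\le5\sigma^2$, and norm at most $6\sigma^{-3}$. The cube $[-1,1]^M$ has $\ell_\infty$ diameter $2$ and Euclidean diameter $2\sqrt M$. By the regret bound for projected gradient ascent [20], the average of $n$ iterates is suboptimal by at most

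$$O\big(\sigma^{-3}\sqrt{M/n}\big)+10\sigma^2.$$

This is at most $\sigma/4$ for some $n=\sigma^{-O(1)}$.

Membership in $H$ is decided by scanning the list. The algorithm therefore has the stated cost, and accesses $D^+$ only through the stated queries. By Hoeffding's inequality, all estimates made from samples are accurate except with total probability $\delta/2$. We analyze the run in which any inaccurate estimate is replaced by an accurate one. It agrees with the real run outside this event.

*Progress.* Every appended pair $(S,y)$ satisfies

$$\Pi(H\cap S)\ge\sigma/8,\qquad D^{-y}(S)\le3\sigma^2.\tag{A.2.3}$$

So at most $8/\sigma$ pairs are appended. By a) and b), whatever the history, a round that starts with $\Pi(H)\ge\epsilon_0$ appends a pair w.p. $\ge\sigma$. A Chernoff bound shows that $\Pi(H)<\epsilon_0$ at the end, except w.p. $\delta/2$.

*Error.* By (A.2.3), each class gives mass at most $24\sigma\le\epsilon_0$ to the listed sets that carry the opposite label. The only other errors are negative windows in the final $H$. Lemma A.4 with $\eta=\epsilon/(4k)$ gives

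$$D^-(H)\le\epsilon/4+(4ks/\epsilon)^k\epsilon_0\le\epsilon/2.$$

Both errors are therefore at most $\epsilon$. ∎

**Lemma A.6.** *Let $H\subseteq X^k$ be any set with $\Pi(H)\ge\epsilon_0$. Then step 1 produces frames that are good for $H$ w.p. $\ge\lambda^{k^2}$.*

*Proof.* Let $\rho_j=\epsilon_0(64d)^{-j}$, so that $\rho_j\ge\lambda$ for $j\le k$. We construct sets $B_j\subseteq\mathrm{Far}(w_j,f_j)$ one at a time. They are used only in the analysis. Let $\Pi_j$ be $\Pi$ conditioned on $x_i\in B_i$ for all $i\le j$. We maintain

$$\mu_i(B_i)\ge\lambda\ \text{ for } i\le j,\qquad \Pi_j(H)\ge\rho_j.\tag{A.2.4}$$

This holds for $j=0$. Assume it for $j-1$, and write $\rho=\Pi_{j-1}(H)\ge\rho_{j-1}$. Note that $\Pi_{j-1}$ is a product distribution whose $j$-th factor is $\mu_j$. Define the set of *light* instances,

$$\Lambda=\{x\in\operatorname{supp}\mu_j:\ \Pi_{j-1}(H\mid x_j=x)<\rho/(32d)\}.$$

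For $z\sim\Pi_{j-1}$, Fubini's theorem gives

$$\mathbb E\,\mu_j(H_{j,z})=\rho,\qquad \mathbb E\,\mu_j(H_{j,z}\cap\Lambda)=\Pi_{j-1}(H\cap\{x_j\in\Lambda\})\le\frac{\rho}{32d}.$$

Thus the random variable $\mu_j(H_{j,z})-16d\,\mu_j(H_{j,z}\cap\Lambda)$ has mean at least $\rho/2$. It is at most $1$, so it is at least $\rho/4$ w.p. $\ge\rho/4$. In that event,

$$\mu_j(H_{j,z})\ge\frac\rho4,\qquad \mu_j(\Lambda\mid H_{j,z})\le\frac1{16d}.\tag{A.2.5}$$

The algorithm draws $z$ from $\Pi$, and $\Pi\ge\lambda^{j-1}\Pi_{j-1}$ pointwise. So its $z$ satisfies (A.2.5) w.p. $\ge\lambda^{j-1}\rho/4$.

Fix such a $z$. The fiber has mass at least $\lambda$, so enough sampled points land in it w.p. $\ge1/2$. These points are i.i.d. from $\mu_j(\cdot\mid H_{j,z})$. By Lemma A.3, with further probability at least $1/2$,

$$\mu_j\big(\mathrm{Far}(w_j,f_j)\mid H_{j,z}\big)\ge\frac1{8d}.\tag{A.2.6}$$

Set $B_j=\mathrm{Far}(w_j,f_j)\setminus\Lambda$. Combining (A.2.5) and (A.2.6),

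$$\mu_j(B_j)\ge\frac\rho4\cdot\frac1{16d}\ge\rho_j\ge\lambda.$$

No instance of $B_j$ is light, so $\Pi_j(H)\ge\rho/(32d)\ge\rho_j$. This restores (A.2.4), with conditional probability at least $\lambda^{j-1}\rho/16\ge\lambda^j$.

All $k$ steps succeed w.p. $\ge\lambda^{k(k+1)/2}\ge\lambda^{k^2}$. In that case,

$$\Pi\Big(H\cap\prod_jB_j\Big)=\Pi_k(H)\prod_j\mu_j(B_j)\ge\lambda^{k+1}.\qquad∎$$

**Theorem A.7.** *If the frames are good for $H$ and all estimates are accurate, then step 3 appends a set.*

*Proof.* We first show that one of the two objectives has maximum at least $3\sigma/4$. Write $u_j=\langle w_j^{f_j},f_j(x_j)\rangle\in[-1,1]$. With $q$ as in Lemma A.5, define

$$G_y(u)=\sum_{\theta\in g^{-1}(y)}\ \prod_{j=1}^ku_j^J\,q(\theta_ju_j),\qquad F_y=G_y-\tfrac12G_{-y}.\tag{A.2.7}$$

Every summand of $G_y$ is nonnegative, as $J$ is even. Since $J\ge K+1$, the polynomial $F_y$ has degree at most $2J$ in each variable. The absolute values of its coefficients sum to at most $2^{k(K+1)}\le2^{kJ}$.

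Each monomial of $F_y$ equals $2^{2kJ}\langle a,v(x)\rangle$, where $a$ is a tensor product of vectors $(1,0)$ and $(0,w_j^{f_j})$. Such an $a$ lies in $[-1,1]^M$. Hence there is $a_y^*\in[-1,1]^M$ with

$$\langle a_y^*,v(x)\rangle=2^{-3kJ}F_y(u).$$

Now consider any window with $c(x)=-y$. There are two cases.

a) All $|u_j|\ge2^{-L}$. Then $\theta^*=(\operatorname{sign}u_j)_j$ is the true pattern of instance labels, so $g(\theta^*)=-y$. Let $t$ be its summand in (A.2.7). By Lemma A.5, the summands of all other patterns total at most $((1+9^{-k})^k-1)t\le t/2$. So $G_y\le t/2\le G_{-y}/2$, which gives $F_y\le0$.

b) Some $|u_j|<2^{-L}$. Then $F_y\le G_y\le2^{kJ}2^{-LJ}$.

Using (A.2.1), in both cases we have

$$\langle a_y^*,v(x)\rangle\le\sigma^5\quad\text{whenever }c(x)=-y.\tag{A.2.8}$$

This bound is pointwise, so it requires no assumption on $D^{-y}$.

Next, $F_{+1}+F_{-1}=\frac12(G_{+1}+G_{-1})$ is nonnegative everywhere. If all $|u_j|\ge2^{-p}$, the summand of $\theta^*$ shows that it is at least $\frac12\,2^{-pk(J+K)}\ge\frac12\,2^{-2pkJ}$. By (A.2.2) and (A.2.1), some $y$ therefore satisfies

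$$\mathbb E_\Pi\big[\mathbf 1_H\langle a_y^*,v\rangle\big]\ge\frac{\lambda^{k+1}}4\,2^{-(2p+3)kJ}\ge\sigma.\tag{A.2.9}$$

For this $y$, (A.2.8) and (A.2.9) give $\Phi_y(a_y^*)\ge\sigma-4\sigma^2\ge3\sigma/4$.

Step 2 thus finds $a_y$ with $\Phi_y(a_y)\ge\sigma/2$. The first term of (3.1.2) is then at least $\sigma/2$. It is also at most $\sigma/4+\Pi(H\cap S_y)$, so $\Pi(H\cap S_y)\ge\sigma/4$.

The first term is at most $1$, so the penalty term is also at most $1$. By Markov's inequality,

$$D^{-y}(S_y)\le\frac{\sigma^3/4}{\sigma/4}=\sigma^2.$$

Both tests in step 3 are therefore passed. ∎

## B Proof of Theorem 3.2

In Model I, write $D^-=\mu^{\otimes k}$ and let $D^+$ be the distribution of the signature.

*Proof of Theorem 3.2.* It suffices to find $R$ such that

$$D^-(R)\le\frac{\epsilon}{2T},\qquad \Pr[\text{a positive bag has no window in }R]\le\frac\epsilon2.\tag{B.1}$$

Indeed, every window of a negative bag has distribution $D^-$. Given $\ell$, so does every window of a positive bag that misses the signature. Both claims then follow by a union bound. We sample from $D^-$ by taking the first window of a negative bag.

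*Model I.* Let $\bar D^+$ be the distribution of a uniformly permuted signature. It is supported on windows that are positive for the OR rule. A query $\phi$ to $\bar D^+$ equals the query to $D^+$ obtained by averaging $\phi$ over the $k!$ permutations. By Lemma B.1 below, it can be answered to tolerance $\tau$ from $\mathrm{poly}(T/\tau)$ bags.

Apply Theorem 3.1 to $D^-$ and $\bar D^+$ with error $\epsilon/(2Tk!)$. Let $R$ consist of the windows that have a permutation classified as positive. Then $D^-(R)\le\epsilon/(2T)$. As $R$ is symmetric, $D^+(R)=\bar D^+(R)\ge1-\epsilon/2$. This proves (B.1). The time bound follows from $k!\le T^k$.

*Model II.* Let $\tau$ be the tolerance that Theorem 3.1 requires for error $\epsilon/(16T)$. Lemma B.2 below gives a list of weight functions, one of which simulates every query to $D^+$ with bias at most $\tau/2$. Sampling estimates each weighted sum to within a further $\tau/2$.

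Run Algorithm 1 once with each weight function, stopping any run that exceeds the time bound. Let the candidates be the sets classified as positive. With high probability, one candidate has $D^-(R)\le\epsilon/(16T)$ and misses at most an $\epsilon/16$ fraction of positive bags.

On fresh bags, estimate these two quantities for every candidate, to within $\epsilon/(16T)$ and $\epsilon/16$ respectively. Return any candidate whose estimates are at most $\epsilon/(8T)$ and $\epsilon/8$. It satisfies (B.1). The list has size $(T^{O(k)}/\tau)^{2k}=(dsT/\epsilon)^{O(k^4\log d)}$, which gives the time bound. ∎

**Lemma B.1.** *In Model I, pad a positive bag on the left with $k-1$ fresh draws from $\mu$. Let $W_t'$ be $W_t$ with its last instance replaced by a fresh draw from $\mu$. Then every symmetric function $\phi$ satisfies*

$$\mathbb E\sum_{t=1-k}^{T-k}\big(\phi(W_t)-\phi(W_t')\big)=\mathbb E_{D^+}\phi-\mathbb E_{D^-}\phi.$$

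*Proof.* Condition on $\ell$ and on the signature $z$. By symmetry, the expectation of $\phi$ on a window depends only on which signature instances the window contains. If $t>\ell$ or $t\le\ell-k$, then $W_t$ and $W_t'$ contain the same ones, so the term has mean zero.

Let $m_i$ be the expectation of $\phi$ on $z_1,\dots,z_i$ together with $k-i$ draws from $\mu$. For $1\le i\le k$, the term $t=\ell-k+i$ has mean $m_i-m_{i-1}$. The sum telescopes to $m_k-m_0=\phi(z)-\mathbb E_{D^-}\phi$. ∎

**Lemma B.2.** *From $k$, $T$ and $\tau\in(0,1)$ alone, one can construct a list of $(T^{O(k)}/\tau)^{2k}$ functions $\alpha$, each bounded by $T^{O(k)}$ on $[0,T]$, with the following property. In every instance of Model II, some $\alpha$ in the list satisfies, for all $\phi:X^k\to[-1,1]$,*

$$\Big|\sum_{t=0}^{T-k}\alpha(t)\big(\mathbb E\,\phi(W_t(x))-\mathbb E_{D^-}\phi\big)-\big(\mathbb E_{D^+}\phi-\mathbb E_{D^-}\phi\big)\Big|\le\frac\tau2,\tag{B.2}$$

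*where $x$ is a positive bag.*

*Proof.* Let $\Delta_i=\mathbb E\,\phi(W_i(e))-\mathbb E_{D^-}\phi$, which vanishes for $|i|\ge k$. The offset is independent of $e$, and $0\le\ell+i\le T-k$ for $|i|<k$. Hence the sum in (B.2) equals

$$\sum_{|i|<k}\Delta_i\,(\mathcal T\alpha)(i),\qquad\text{where }(\mathcal T\alpha)(u)=\mathbb E\,\alpha(u+\ell).$$

We want this to equal $\Delta_0$. Let $P(u)=\prod_{i=1}^{k-1}(1-u^2/i^2)$. It equals $1$ at zero and vanishes at the other integers with $|u|<k$. The operator $I-\mathcal T$ lowers the degree of a polynomial and kills constants. Therefore

$$\alpha^*=\sum_{i=0}^{2k-2}(I-\mathcal T)^iP$$

satisfies $\mathcal T\alpha^*=P$, and makes the left side of (B.2) zero. It has degree at most $2k-2$. On $[0,T]$,

$$|\alpha^*|\le\sum_{i=0}^{2k-2}2^i\max_{[0,2kT]}|P|\le(4kT)^{2k}.$$

Let $\eta=\tau/(8kT^{2k-1})$. List all polynomials of degree at most $2k-2$ whose values at $0,\dots,2k-2$ are multiples of $\eta$ of magnitude at most $(4kT)^{2k}$. The Lagrange basis polynomials for these nodes are bounded by $T^{2k-2}$ on $[0,T]$. So every listed function is bounded as claimed, and one of them is within $2kT^{2k-2}\eta=\tau/(4T)$ of $\alpha^*$ on $[0,T]$. The sum in (B.2) has at most $T$ terms, and each weight multiplies a number of magnitude at most $2$. The lemma follows. ∎

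## C Proof of Theorem 3.3

Let $r=\lfloor c_1\sqrt{k/\ln k}\rfloor$ for a small constant $c_1$, and put $m=4r^2$ and $n=\lfloor\sqrt{d-1}\rfloor$. Encode $\xi\in\{\pm1\}^n$ as the instance $(\xi\otimes\xi,0,\dots,0,1)$. For $S\subseteq[n]$ of size $m$, let $Z_S=\sum_{i\in S}\xi_i$. The target halfspace is $1-Z_S^2>0$, so an instance is positive exactly when $Z_S=0$.

We represent a bag by a $k\times n$ sign matrix, and allow queries to depend on that matrix. Densities and $L^2$ norms refer to the uniform distribution $U$. For $A\subseteq[n]$, let $\phi_A$ be the part of the Fourier expansion of $\phi$ whose characters touch exactly the columns in $A$.

*Proof of Theorem 3.3.* Take $D_S^\pm$ from Lemma C.1 below, with $S$ uniformly random. For any query $\phi$, Cauchy–Schwarz gives

$$\big|\mathbb E_{D_S^\pm}\phi-\mathbb E_U\phi\big|^2\le k^{O(r)}\sum_{A\subseteq S,\ |A|>r}\|\phi_A\|_2^2.$$

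We have $\Pr[A\subseteq S]\le(m/n)^{|A|}$ and $\sum_A\|\phi_A\|_2^2\le1$. So the right side has mean at most $k^{O(r)}(m/n)^r\le n^{-r/2}$, provided $C_0$ is large enough. By Markov's inequality, $\mathbb E_U\phi$ is a valid answer at tolerance $\tau=n^{-r/8}$, except w.p. $n^{-r/4}$ over $S$.

Let the oracle return $\mathbb E_U\phi$ whenever this is valid. Consider an algorithm that makes at most $n^{r/8}$ queries of tolerance at least $\tau$. Fix its coins, and consider the run in which all answers are $\mathbb E_U\phi$. The queries and the output of this run do not depend on $S$. Count the indicator that the output predicts $+1$ as one more query to each class.

Except w.p. $(n^{r/8}+2)n^{-r/4}<1/3$, all these answers are valid. Then this run is the actual run, and its two class errors sum to at least $1-2\tau>1/2$. Averaging over the coins, for some $S$ the algorithm succeeds w.p. less than $1/3$. Finally, $n^{r/8}=d^{\Omega(\sqrt{k/\log k})}$. ∎

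**Lemma C.1.** *For every $S$, there are distributions $D_S^-$ and $D_S^+$ on bags such that:*

*a) under $D_S^-$, the instances are i.i.d. and negative;*

*b) under $D_S^+$, every bag has a positive instance;*

*c) both densities have squared norm at most $k^{O(r)}$, and each nonconstant character in their expansions touches more than $r$ columns, all in $S$.*

*Proof.* *Negative bags.* Let $h=m/2+1$, which is odd. The function

$$\omega(z)=\frac{\sin(h\arcsin(z/m))}{hz/m}$$

is a polynomial of degree $m/2$. It satisfies $\omega(0)=1$, and $|\omega(z)|\le\min(1,2/|z|)$ on $[-m,m]$.

Let $\chi_S=\prod_{i\in S}\xi_i$. Every character of $\chi_S\,\omega(Z_S)$ involves at least $m/2>r$ coordinates, all in $S$. Thus $1-\chi_S\,\omega(Z_S)$ is a probability density. It vanishes on positive instances, because $Z_S=0$ implies $\chi_S=(-1)^{m/2}=1$.

Every value of $Z_S$ has probability $O(1/r)$, so this density has squared norm $1+\mathbb E\,\omega(Z_S)^2=1+O(1/r)$. Let $D_S^-$ be its $k$-fold product. Its squared norm is $e^{O(k/r)}=k^{O(r)}$.

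*Positive bags.* We work with functions of the columns in $S$. Let $E$ be the event that no row is positive. Let $\mathcal P$ be the projection onto characters that touch at most $r$ columns. By inclusion–exclusion,

$$\mathcal P\psi=\sum_{A\subseteq S,\ |A|\le r}\ \sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\mathbb E_U[\psi\mid\text{columns in }B].\tag{C.1}$$

There are at most $(2m+1)^r$ terms.

Condition on at most $r$ columns. The rows remain independent. A row is positive when its remaining $\Theta(r^2)$ signs have a prescribed sum, which has the right parity and magnitude at most $r$. By Stirling's formula, this has probability at least $c_2/r$ for an absolute constant $c_2>0$. Using (C.1), and taking $c_1$ small enough,

$$\|\mathcal P(\mathbf 1_E\psi)\|_\infty\le(2m+1)^re^{-c_2k/r}\|\psi\|_\infty\le\tfrac14\|\psi\|_\infty.$$

Hence the equation $\psi=1+\mathcal P(\mathbf 1_E\psi)$ has a solution with $\|\psi-1\|_\infty\le1/3$. This solution lies in the range of $\mathcal P$, so

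$$\mathcal P\big((1-\mathbf 1_E)\psi\big)=\psi-\mathcal P(\mathbf 1_E\psi)=1.$$

Thus $(1-\mathbf 1_E)\psi$ is a probability density bounded by $4/3$. It vanishes on $E$, and has no nonconstant character that touches at most $r$ columns. Take it as the density of $D_S^+$. ∎
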